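\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\cov}{cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Growth estimates via concentration without monotonicity:\\ counterexamples and sharp rates for the heat flow map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the growth estimates on Brenier maps deduced in \cite{CF, Fa} from concentration inequalities do not extend to the heat flow map of Kim and Milman. In every dimension $d\geq 2$, the heat flow map from the standard Gaussian onto a smooth positive density satisfying a logarithmic Sobolev inequality can fail to be locally bounded. For subgaussian targets with density at least $c\exp(-|y|^2e^{L(|y|)})$, where $L\geq 1$ is non-decreasing, local boundedness is guaranteed exactly when $\int^\infty s\,ds/L(s)=\infty$, and we then find the optimal growth rate.
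\end{abstract}

\section{Introduction}

This note asks how much of the growth of a transport map is determined by the tails of its target. By Caffarelli's theorem \cite{Caf}, the Brenier map from the standard Gaussian measure $\gamma$ on $\R^d$ onto a uniformly log-concave measure is Lipschitz. Kim and Milman \cite{KM} proved the same for a second canonical map, obtained by reversing the heat flow. The two maps differ in general \cite{Ta, LS}, but their Lipschitz theories have run in parallel. Bounds for the heat flow map can be found in \cite{MS, Ne, FMS, BP}. For log-Lipschitz perturbations of $\gamma$ they came first, and the Brenier map was only treated recently \cite{Gw}.

For the Brenier map, growth estimates require much less than Lipschitz estimates. Colombo and Fathi \cite{CF} proved that the map from $\gamma$ onto any subgaussian measure grows at most linearly. Fathi \cite{Fa} turned their argument into a general principle, by which monotonicity converts a concentration inequality for the target into a pointwise bound, and applied it to sources with polynomial decay. See \cite{GS, AF} for later developments. The rates in $|x|$ found in \cite{Fa} are attained by radial maps. The question we address is whether the principle extends beyond monotone maps. It cannot hold for arbitrary transport maps, but the heat flow map is a natural candidate. The closest result we know of is due to Brigati and Pedrotti \cite{BP}, who showed that tail bounds do not imply the Hessian bounds used to prove that this map is Lipschitz. Their example is one-dimensional, and on the line the heat flow map is monotone, so the growth estimates do apply to it.

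We show that the principle fails in every dimension $d\geq2$, and we determine what replaces it. Let $T$ be the heat flow map from $\gamma$ onto $\nu$. In Theorem \ref{thm_unbounded}, $\nu$ has a smooth positive density, is bounded by a multiple of $\gamma$ and satisfies a logarithmic Sobolev inequality (LSI), and yet $T$ is not essentially bounded on some ball. What is missing is a \emph{lower} bound on the target. Given a non-decreasing function $L:\R_+\to[1,\infty)$, consider the condition
\begin{equation}\label{lower}
\nu(y)\geq c_0\exp\left(-|y|^2e^{L(|y|)}\right)\qquad\forall y\in\R^d,
\end{equation}
with $c_0>0$, and set
$$\Lambda(R)=\int_0^R\frac{s\,ds}{L(s)}.$$
If $\Lambda(\infty)<\infty$, the counterexample can be made to satisfy \eqref{lower}. If $\Lambda(\infty)=\infty$, then for every centered subgaussian target satisfying \eqref{lower},
$$\Lambda(|T(x)|)\leq C(1+|x|^2),$$
and for $d\geq 2$ this is optimal up to the value of $C$, whatever $L$ is (Theorem \ref{thm_growth}). Here are some cases. In all of them the Brenier map grows at most linearly.

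\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Lower bound on the subgaussian target & Worst growth of $|T(x)|$, $d\geq 2$\\ \hline
$c\exp(-C|y|^2)$ & $|x|$\\
$c\exp(-|y|^\beta)$, $\beta>2$ & $|x|\sqrt{\log|x|}$\\
$c\exp(-e^{|y|^\alpha})$, $0<\alpha<2$ & $|x|^{2/(2-\alpha)}$\\
$c\exp(-e^{|y|^2})$ & exponential in $|x|^2$\\
$c\exp(-e^{|y|^\alpha})$, $\alpha>2$ & not locally bounded
\end{tabular}
\end{center}

For subgaussian targets with no lower bound, the part of a ball where the linear estimate fails by a large factor $\lambda$ has measure doubly exponentially small in $\lambda^2$, and this is optimal over that class (Theorem \ref{thm_exceptional}). Finally, Corollary \ref{cor_polynomial} transfers the counterexample and the sharp rates to those sources of \cite[Theorem 4.1]{Fa} that have a finite first moment.

The proofs are guided by the following picture. At a small noise level $t$, the flow follows, in time $\log t$, the gradient of a smoothed squared distance to the target. This point of view is that of Permenter and Yuan \cite{PY}, and the unsmoothed flow, which slides along the medial axis, was studied by Lieutier \cite{Li}. If the target has an almost empty corridor that slowly narrows, then as $t$ decreases a trajectory on the middle line drifts towards the narrow end. It only stops when $t$ is small enough for the mass inside the corridor to be felt.

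Throughout, $c$ and $C$ denote positive constants whose values may differ between occurrences, and we use the same letter for a measure and its density.

\section{The general setup}

We begin with the construction of the map. Let $\nu$ be a probability measure on $\R^d$ with a finite first moment, let $Y\sim\nu$ and $G\sim\gamma$ be independent, and let $\nu_t$ be the law of $Y+tG$ for $t>0$. Its density is $(2\pi t^2)^{-d/2}e^{-E_t}$, where
$$E_t(y)=-\log\int e^{-|y-z|^2/(2t^2)}d\nu(z)\geq0.$$
The law of $Y$ given $Y+tG=y$ is
$$d\pi_{t,y}(z)=\exp\left(E_t(y)-\frac{|y-z|^2}{2t^2}\right)d\nu(z).$$
We write $m_t(y)$ for its mean and $\Var(\pi_{t,y})$ for the trace of its covariance. Since the relative entropy of $\pi_{t,y}$ with respect to $\nu$ is nonnegative,
\begin{equation}\label{entropy}
|y-m_t(y)|^2\leq\int|y-z|^2d\pi_{t,y}(z)\leq2t^2E_t(y).
\end{equation}
The flow is given by
\begin{equation}\label{ode}
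\dot X_t=t\nabla E_t(X_t)=\frac{X_t-m_t(X_t)}{t}.
\end{equation}
This vector field is smooth, and by \eqref{entropy} it grows at most linearly, locally uniformly in $t>0$. So its solutions are defined on all of $(0,\infty)$. After dividing by $\sqrt{1+t^2}$ and changing time, \eqref{ode} becomes the Ornstein--Uhlenbeck flow of \cite{KM}.

The existence statements below are essentially known, see \cite{WWMW} for positive times and \cite{LZ} for the argument based on the length of trajectories. We include a proof because we need \eqref{smalltime}.

\begin{prop}\label{prop_def}
For every $x\in\R^d$, there is a unique solution $X_t(x)$ of \eqref{ode} such that $X_t(x)/t\to x$ as $t\to\infty$. The map $X_t$ is continuous, injective, and sends $\gamma$ onto $\nu_t$. The heat flow map $T(x)=\lim_{t\to0}X_t(x)$ is defined almost everywhere, sends $\gamma$ onto $\nu$, and satisfies
\begin{equation}\label{smalltime}
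\gamma(|T-X_t|\geq\delta)\leq2^{d/2}e^{-\delta^2/(4t^2)}\qquad\forall t,\delta>0.
\end{equation}
\end{prop}

\begin{proof}
In terms of $Z_\alpha=\alpha X_{1/\alpha}$, the problem reads $Z_0=x$ and $\partial_\alpha Z_\alpha=v(\alpha,Z_\alpha)$, where
$$v(\alpha,z)=\frac{\int ye^{-|z-\alpha y|^2/2}d\nu(y)}{\int e^{-|z-\alpha y|^2/2}d\nu(y)}.$$
As $\nu$ has a first moment, $v$ and $\nabla_zv$ are continuous on $[0,\infty)\times\R^d$. Hence $Z_\alpha$ is uniquely defined, injective and $C^1$. The density $q_\alpha$ of $G+\alpha Y$ solves $\partial_\alpha q+\operatorname{div}(qv)=0$, so $q_\alpha(Z_\alpha)\det\nabla Z_\alpha=\gamma$. The image of $\gamma$ by $Z_\alpha$ is thus a restriction of $q_\alpha$ of mass one, which means that it is $q_\alpha$.

The vector field in \eqref{ode} at $y$ equals $\E[G\mid Y+tG=y]$. Applying Jensen's inequality twice,
$$\int\exp\left(\frac1{4t^2}\Big(\int_0^t|\dot X_s|ds\Big)^2\right)d\gamma\leq\frac1t\int_0^t\!\int e^{|\dot X_s|^2/4}d\gamma\,ds\leq\E e^{|G|^2/4}=2^{d/2}.$$
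So almost every trajectory has finite length near $t=0$, and the remaining claims follow.
\end{proof}

The next lemma takes the place of monotonicity. Its first and third parts are standard, and the second is the one that drives our upper bounds.

\begin{lem}\label{key}
Let $X$ and $\tilde X$ be solutions of \eqref{ode}.
\begin{enumerate}
\item We have $\frac{d}{dt}E_t(X_t)=-t^{-3}\Var(\pi_{t,X_t})$. Moreover $E_t(X_t(x))$ decreases to $|x|^2/2$ as $t\to\infty$.
\item We have $\frac{d}{dt}\left(t^2E_t(X_t)\right)\geq t|\dot X_t|^2$.
\item The function $|X_t-\tilde X_t|/t$ is non-increasing.
\end{enumerate}
\end{lem}

\begin{proof}
The identity in part 1 follows from
$$\partial_tE_t(y)=-t^{-3}\int|y-z|^2d\pi_{t,y}(z),\qquad t|\nabla E_t(y)|^2=t^{-3}|y-m_t(y)|^2,$$
and the limit from dominated convergence. Then
$$t\frac{d}{dt}\left(t^2E_t(X_t)\right)=2t^2E_t(X_t)-\int|X_t-z|^2d\pi_{t,X_t}(z)+|X_t-m_t(X_t)|^2,$$
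which is at least $t^2|\dot X_t|^2$ by \eqref{entropy}. Finally $\nabla m_t(y)=t^{-2}\cov(\pi_{t,y})\geq0$, so that $\frac{d}{dt}|X_t-\tilde X_t|^2\leq\frac2t|X_t-\tilde X_t|^2$.
\end{proof}

Concentration controls a trajectory at large times.

\begin{lem}\label{lem_conc}
Let $r\geq1$ and $\rho>0$ be such that $\nu(|z|>\rho)\leq e^{-9r^2}$, and let $t_*=\rho/r$. If $|x|\leq r$, then $X_t=X_t(x)$ satisfies
$$|X_{t_*}|\leq4\rho,\qquad\int_0^{t_*}t|\dot X_t|^2dt\leq2\rho^2.$$
\end{lem}

\begin{proof}
Let $h(t)=E_t(X_t)$, and consider $t\geq t_*$ such that $h(t)\leq2r^2$. Splitting the integral that defines $E_t$ at $|z|=\rho$ gives
$$e^{-2r^2}\leq e^{-(|X_t|/t-r)_+^2/2}+e^{-9r^2}.$$
Hence $(|X_t|/t-r)_+^2\leq6r^2$ and $|X_t|^2\leq12r^2t^2$. Since $|X_t-z|^2\geq|z|^2/2-|X_t|^2$, we get
$$-h'(t)\leq\frac1{t^3}\int|z|^2d\pi_{t,X_t}\leq\frac{\rho^2}{t^3}+e^{8r^2}\int_{|z|>\rho}\frac{|z|^2}{t^3}e^{-|z|^2/(4t^2)}d\nu(z).$$
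As $h$ is non-increasing, this also holds at all later times. The last integrand has integral $2$ over $t\in(0,\infty)$, so
$$h(t)\leq\frac{|x|^2}2+\frac{r^2}2+2e^{-r^2}<2r^2.$$
Thus $h$ does not take the value $2r^2$ on $[t_*,\infty)$. Since $h(\infty)<2r^2$, it follows that $h(t_*)<2r^2$, and then $|X_{t_*}|^2\leq12\rho^2$. By part 2 of Lemma \ref{key}, the integral in the statement is at most $t_*^2h(t_*)\leq2\rho^2$.
\end{proof}

This already gives a weak form of \cite[Theorem 2.3]{Fa} for the heat flow map.

\begin{thm}\label{thm_abstract}
Let $r\geq1$ and $\rho>0$ be such that $\nu(|z|>\rho)\leq e^{-9r^2}$. Then for all $\lambda\geq0$,
$$\gamma\big(|x|\leq r,\ |T(x)|\geq(6+\lambda)\rho\big)\leq2^{d/2}\exp\left(-r^2e^{\lambda^2}\right).$$
\end{thm}

\begin{proof}
Take $t=t_*e^{-\lambda^2/2}$. For $|x|\leq r$, Lemma \ref{lem_conc} and the Cauchy--Schwarz inequality give
$$|X_t(x)|\leq4\rho+\sqrt{2\rho^2\log(t_*/t)}=(4+\lambda)\rho.$$
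It remains to apply \eqref{smalltime} with $\delta=2\rho$.
\end{proof}

To remove the exceptional set, we need a bound on the speed at small times. If $\nu$ has a density with $\nu(y)\geq e^{-w(|y|)}$, where $w\geq0$ is non-decreasing, then \eqref{entropy} and integration over $B(X_t,\min(t,1))$ yield
\begin{equation}\label{speed}
\tfrac12|\dot X_t|^2\leq E_t(X_t)\leq w(|X_t|+1)+d\log_+(1/t)+C,
\end{equation}
with $C$ depending only on $d$.

\section{Corridor estimates}

In this section $d=2$, and $L$ is a non-decreasing function such that
\begin{equation}\label{tame}
L=1\text{ on }[0,1],\qquad L(s)\leq1+s^3\quad\forall s\geq0.
\end{equation}
All constants are numerical. In particular, they do not depend on $L$.

\subsection{A family of target measures}

The corridor will be the set $\{y_2^2<g(y_1)\}$, and we first build its profile $g$. Fix a smooth non-increasing function $\theta:\R_+\to\R_+$ with $\theta'=-256$ on $[0,32]$ and $\theta=0$ on $[33,\infty)$. Fix also a smooth $\chi:\R_+\to[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$.

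\begin{lem}\label{lem_profile}
Let $a\geq2$ and $b\in(0,\infty]$ satisfy $\theta(0)\Lambda(b)\leq a^2$. The even function
$$g_{a,b}(s)=\chi(|s|/a)\int_0^b\theta(|s|/u)\frac{u\,du}{L(u)}$$
is smooth, takes values in $[0,a^2]$, and vanishes outside $\{a/2\leq|s|\leq33b\}$. It satisfies $|g_{a,b}''|\leq K$ for a numerical constant $K$, and
$$-g_{a,b}'(s)\geq256\int_{s/32}^b\frac{du}{L(u)}\qquad\text{for }a\leq s\leq32b.$$
\end{lem}

\begin{proof}
Call $F(s)$ the integral, for $s>0$. Only $u\geq s/33$ contributes, so we may differentiate under the integral sign, and
$$F'(s)=\int_0^b\theta'(s/u)\frac{du}{L(u)},\qquad F''(s)=\int_0^b\theta''(s/u)\frac{du}{uL(u)}.$$
The first formula gives the lower bound on $-g'_{a,b}$. We also have $0\leq F\leq a^2$, $|F'(s)|\leq C\Lambda(b)/s\leq Ca^2/s$, and $|F''(s)|\leq C\int_{s/33}^{s/32}du/u\leq C$. The bound on $g_{a,b}''$ follows from the product rule.
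\end{proof}

We call $g$ \emph{admissible} if it is smooth, even, nonnegative, vanishes on $[-1,1]$, and satisfies $|g''|\leq K$. Given such a $g$, the two walls $\nu^\pm$ are the laws of
$$\left(N,\ \pm\sqrt{\xi^2+g(N)}\right),$$
where $N$ is a standard real Gaussian, and $\xi$ is independent of $N$ with density proportional to $e^{-\xi^2/2-1/\xi^2}$ on $(0,\infty)$.

We now put a little mass inside the corridor. Let $\eta$ be a smooth probability density supported in $[1/2,1]$, and define $W$ by
$$W(0)=W'(0)=0,\qquad W''(s)=\int e^{L(u|s|)}\eta(u)du.$$
Then $W$ is smooth and even, $W''\geq1$, $W(s)=es^2/2$ on $[-1,1]$, and Taylor's formula gives
\begin{equation}\label{W}
\frac{s^2}8e^{L(|s|/4)}\leq W(s)\leq\frac{s^2}2e^{L(|s|)}.
\end{equation}
Let $\nu^0$ be the probability density proportional to $e^{-W(y_1)-y_2^2/2}$. Its normalizing constant lies between two numerical constants. Our target is
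$$\nu_{L,g}=\tfrac12\nu^0+\tfrac14\nu^++\tfrac14\nu^-.$$

\begin{lem}\label{lem_target}
Let $g$ be admissible. Then $\nu_{L,g}$ is invariant under both coordinate reflections, has a smooth positive density satisfying \eqref{lower}, and satisfies an LSI with a numerical constant. If $g$ is bounded, then $\nu_{L,g}/\gamma$ is bounded.
\end{lem}

\begin{proof}
The symmetries are clear, and \eqref{lower} follows from \eqref{W}. The density of $\nu^+$ is
$$c\,e^{-y_1^2/2}(y_2)_+\Theta\left(y_2^2-g(y_1)\right),\qquad\Theta(q)=q^{-1/2}e^{-q/2-1/q}\mathbf 1_{q>0}.$$
It is smooth, because $\Theta$ is smooth and all its derivatives vanish on $(-\infty,0]$. Where it is positive, its ratio to $\gamma$ is proportional to $\sqrt{1+g/q}\,e^{-1/q}e^{g/2}$, with $q=y_2^2-g$. This is bounded if $g$ is. The same holds for $\nu^-$, and $\nu^0\leq C\gamma$.

Since $g\geq0$ and $g''\leq K$, we have $(g')^2\leq2Kg$. So $\nu^\pm$ is the image of the $1$-uniformly log-concave law of $(N,\xi)$ by a $C$-Lipschitz map. By the Bakry--\'Emery theorem \cite{BGL}, each of $\nu^0,\nu^+,\nu^-$ satisfies an LSI, and hence a Poincar\'e inequality, with a numerical constant. Write $\nu=\nu_{L,g}=\sum p_i\nu^i$. As $\nu^i\leq4\nu$,
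$$\Ent_\nu(f^2)=\sum_ip_i\Ent_{\nu^i}(f^2)+\sum_ip_i\nu^i(f^2)\log\frac{\nu^i(f^2)}{\nu(f^2)}\leq C\int|\nabla f|^2d\nu+\log4\int f^2d\nu.$$
On $[-1,1]\times[1,2]$ both $\nu^0$ and $\nu^+$ have density at least $c$, so
$$(\nu^+(f)-\nu^0(f))^2\leq C\left(\Var_{\nu^+}(f)+\Var_{\nu^0}(f)\right),$$
and likewise for $\nu^-$. Therefore $\Var_\nu(f)\leq C\sum_i\Var_{\nu^i}(f)\leq C\int|\nabla f|^2d\nu$. A defective LSI and a Poincar\'e inequality together imply an LSI, with a constant that depends only on theirs \cite[Proposition 5.1.3]{BGL}.
\end{proof}

\subsection{Probability of crossing the corridor}

\begin{prop}\label{prop_corridor}
There are numerical constants $a_0,C_1\geq2$ with the following property. Assume that $a\geq a_0$, $L(a)\geq5$ and $40a\leq b<\infty$, and let $g$ be an admissible function such that
\begin{equation}\label{H}
g(s)\leq a^2,\qquad-g'(s)\geq256\int_{s/32}^b\frac{du}{L(u)}\qquad\forall s\in[a,2b].
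\end{equation}
Then the heat flow map onto $\nu=\nu_{L,g}$ satisfies
$$\gamma\big(|x|\leq C_1a,\ |T(x)|\geq b/3\big)\geq\exp\left(-2b^2e^{L(b)}\right).$$
\end{prop}

\begin{proof}
By symmetry, \eqref{ode} preserves the horizontal axis and fixes the origin. We write a solution on the axis as $(p,0)$ with $p=z\sqrt{1+t^2}$, and set $m_t(p,0)=(m,0)$. Then \eqref{ode} becomes
\begin{equation}\label{axis}
t\dot z=\frac{p-(1+t^2)m}{(1+t^2)^{3/2}}.
\end{equation}
For $z\in[40a,b]$, let $\kappa(z)=32\int_{z/16}^bdu/L(u)$. This function is continuous and decreasing. Keeping only $u\leq z/8$ and using \eqref{tame}, we see that
\begin{equation}\label{kappa}
\kappa(z)\geq\frac{2z}{L(z/8)}\geq z^{-2}.
\end{equation}
We first show that $t\dot z<-\kappa(z)$ in the region
\begin{equation}\label{region}
40a\leq z\leq b,\qquad\tfrac15e^{-L(z/8)/2}\leq t\leq\tfrac15.
\end{equation}
There $z\leq p\leq1.02z$, so that $[p/2,3p/2]\subset[a,2z]\subset[a,2b]$.

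\medskip
\emph{Step 1: the conditional law sits on the nearby walls.} Sample $Y$ by first choosing a component of the mixture. With probability at least $ce^{-p^2/2}$, it comes from a wall, with $N\in[p-1,p]$ and $\xi\leq1$. In that case $|Y-(p,0)|\leq a+1$. For $a_0$ large, it follows that
\begin{equation}\label{Ebound}
E_t(y)\leq\frac{(a+2)^2}{2t^2}+\frac{p^2}2+C\leq\frac{a^2}{t^2}+\frac{p^2}2\qquad\text{if }|y-(p,0)|\leq1.
\end{equation}
Let $\PP_*$ and $\E_*$ denote probability and expectation given $Y+tG=(p,0)$. Let $\mathcal B$ be the event that $Y$ comes from $\nu^0$ or that $|Y_1-p|\geq p/2$. Since $W''\geq1$, we have $\nu^0(y_1\geq p/2)\leq Ce^{-W(p/2)}$. So by \eqref{W} and \eqref{Ebound},
$$\PP_*(\mathcal B)\leq\exp\left(\frac{a^2}{t^2}+\frac{p^2}2\right)\left[\exp\left(-\frac{p^2}{8t^2}\right)+C\exp\left(-\frac{p^2}{32}e^{L(z/8)}\right)\right]\leq Ce^{-p^2}.$$
For the first term we used $p\geq40a$ and $t\leq1/5$. For the second we used $a^2/t^2\leq p^2e^{L(z/8)}/64$, which follows from \eqref{region}, and $e^{L(z/8)}\geq e^5>96$. Moreover, \eqref{entropy} and \eqref{Ebound} give $\E_*(Y_1-p)^2\leq2a^2+t^2p^2\leq p^2$.

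\medskip
\emph{Step 2: the drift.} Under $\PP_*$, and given that $Y$ comes from a wall, $Y_1$ has density proportional to
$$\exp\left(-\frac{(p-s)^2+g(s)}{2t^2}-\frac{s^2}2\right).$$
The derivative of this function has integral zero, so $p-(1+t^2)Y_1$ and $g'(Y_1)/2$ have the same conditional mean. Given that $Y$ comes from $\nu^0$, the mean of $Y_1$ is nonnegative, because $W$ is even and $p>0$. Since $|g'(s)|\leq K|s|$, we obtain
$$p-(1+t^2)m\leq\tfrac12\E_*\left[g'(Y_1)\mathbf 1_{\mathcal B^c}\right]+\E_*\left[(p+K|Y_1|)\mathbf 1_{\mathcal B}\right].$$
On $\mathcal B^c$ we have $Y_1\in[a,2z]$, so $g'(Y_1)\leq-8\kappa(z)$ by \eqref{H}. For $a_0$ large, Step 1, the Cauchy--Schwarz inequality and \eqref{kappa} then give
$$p-(1+t^2)m\leq-2\kappa(z)+Cpe^{-p^2/2}\leq-\tfrac32\kappa(z).$$
By \eqref{axis}, this proves that $t\dot z<-\kappa(z)$ in the region \eqref{region}.

\medskip
\emph{Step 3: one trajectory crosses the corridor.} For $z\in[40a,b]$, let
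$$\tau(z)=\frac15\exp\left(-\int_{40a}^z\frac{du}{\kappa(u)}\right),\qquad t_0=\tau(b).$$
The integral is at most $z/\kappa(z)\leq L(z/8)/2$, so the graph of $\tau$ lies in the region \eqref{region}. The inverse function $\zeta:[t_0,1/5]\to[40a,b]$ solves $t\dot\zeta=-\kappa(\zeta)$. Let $\tilde X$ be the solution on the axis with $z(t_0)=b=\zeta(t_0)$. By Step 2, $\dot z<\dot\zeta$ whenever $z=\zeta$, so $z\leq\zeta$ on $[t_0,1/5]$. Also $z>0$, since the origin is fixed. Therefore
$$|\tilde X_{t_0}|\geq b,\qquad|\tilde X_{1/5}|\leq41a.$$

\emph{Step 4: its neighbors follow.} Let $U=\{x;\ |X_{t_0}(x)-\tilde X_{t_0}|\leq t_0\}$. For $x\in U$, part 3 of Lemma \ref{key} gives $|X_{1/5}(x)|\leq42a$. By part 1 and Jensen's inequality,
$$|x|^2\leq2E_{1/5}(X_{1/5}(x))\leq25\int|X_{1/5}(x)-y|^2d\nu(y)\leq C_1^2a^2,$$
since Lemma \ref{lem_target} bounds the second moment of $\nu$. Next, \eqref{Ebound} at $(t,z)=(t_0,b)$ gives
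$$\gamma(U)=\nu_{t_0}(B(\tilde X_{t_0},t_0))\geq\frac12\exp\left(-\frac{a^2}{t_0^2}-b^2\right)\geq\frac12\exp\left(-\frac{b^2}{24t_0^2}\right).$$
On the other hand, $\gamma(|T-X_{t_0}|\geq b/2)\leq2\exp(-b^2/(16t_0^2))$ by \eqref{smalltime}. So for $a_0$ large, we have $|T|\geq b/2-t_0\geq b/3$ on a subset of $U$ of measure at least $\exp(-b^2/(20t_0^2))$. Since $t_0^{-2}\leq25e^{L(b)}$, the result follows.
\end{proof}

\section{Growth estimates on heat flow maps}

As in \cite{Fa}, we say that $\nu$ is $\sigma^2$-subgaussian if $\int e^{\lambda f}d\nu\leq e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\R$ and all $1$-Lipschitz $f$ with mean zero. An LSI implies this property \cite[Proposition 5.4.1]{BGL}. If $\nu$ is also centered, then $\int|y|d\nu\leq\sigma\sqrt d$, and so
\begin{equation}\label{tail}
\nu\left(|y|>\sigma\sqrt d+5\sigma r\right)\leq e^{-9r^2}\qquad\forall r\geq0.
\end{equation}

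Two reductions apply to all the examples below. First, the heat flow map onto the product of $\nu$ with a standard Gaussian is $(x,x')\mapsto(T(x),x')$. Taking this product preserves the LSI constant up to a numerical factor, as well as the bounds on the density in Lemma \ref{lem_target}. So planar examples give examples in every dimension $d\geq2$. Second, we may replace $L$ by the smaller function equal to $1$ on $[0,1]$ and to $\min(L(s),1+s^3)$ elsewhere. This strengthens \eqref{lower} and changes $\Lambda$ by a bounded amount, so we may assume \eqref{tame}.

We start with the failure of the growth estimates.

\begin{thm}\label{thm_unbounded}
Let $d\geq2$, and let $L\geq1$ be non-decreasing with $\Lambda(\infty)<\infty$, for instance $L(s)=1+s^3$. There is a centered probability measure $\nu$ on $\R^d$, with a smooth positive density, such that $\nu$ satisfies an LSI and \eqref{lower}, $\nu/\gamma$ is bounded, and the heat flow map from $\gamma$ onto $\nu$ is not essentially bounded on some ball.
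\end{thm}

By \cite[Theorem 1.1]{CF}, the Brenier map onto the same measure is bounded by $C(\sqrt d+|x|)$.

\begin{proof}
The assumption forces $L\to\infty$. Choose $a\geq a_0$ with $L(a)\geq5$ and $a^2\geq\theta(0)\Lambda(\infty)$. By Lemma \ref{lem_profile}, $g=g_{a,\infty}$ is admissible and bounded, and it satisfies \eqref{H} for every finite $b\geq40a$. The measure $\nu_{L,g}$ has the required properties by Lemma \ref{lem_target}. By Proposition \ref{prop_corridor}, for every such $b$ we have $|T|\geq b/3$ on a subset of $B(0,C_1a)$ of positive measure.
\end{proof}

When the integral diverges, it gives the exact growth rate.

\begin{thm}\label{thm_growth}
Let $L\geq1$ be non-decreasing with $\Lambda(\infty)=\infty$.
\begin{enumerate}
\item If $\nu$ is centered, $\sigma^2$-subgaussian and satisfies \eqref{lower}, then $T(x)$ is defined for every $x$, and
$$\Lambda(|T(x)|)\leq C(1+|x|^2)\qquad\forall x\in\R^d,$$
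where $C$ only depends on $d$, $\sigma$ and $c_0$.
\item If $d\geq2$, there is a centered $\nu$ with a smooth positive density, satisfying an LSI and \eqref{lower}, such that
$$\limsup_{|x|\to\infty}\frac{\Lambda(|T(x)|)}{|x|^2}>0.$$
This remains true if any null set of points $x$ is discarded.
\end{enumerate}
\end{thm}

\begin{proof}
For part 1, let $r=1+|x|$, $t_*=\max(1,\sigma(\sqrt d+5))$ and $\rho=t_*r$. By \eqref{tail}, Lemma \ref{lem_conc} applies. Set
$$M=\sup_{0<t\leq t_*}|X_t(x)|\in[0,\infty],\qquad R_j=2^{j+2}\rho,\qquad J=\{j\geq0;\ 2R_j<M\}.$$
Let $j\in J$. Since $|X_{t_*}|\leq R_j$, there is an open interval $I_j\subset(0,t_*)$ on which $R_j<|X_t|<2R_j$, and at whose endpoints $|X_t|$ equals $2R_j$ and $R_j$. These intervals are disjoint. By \eqref{speed},
$$|\dot X_t|\leq C\left(R_je^{L(3R_j)/2}+t^{-1/2}\right)\qquad\forall t\in I_j.$$
Let $\tau_j=ce^{-L(3R_j)/2}$ with $c$ small. The part of the trajectory with $t\in I_j\cap(0,\tau_j)$ then has length at most $R_j/2$, so the part with $t\in I_j\cap[\tau_j,t_*]$ has length at least $R_j/2$. By the Cauchy--Schwarz inequality,
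$$\frac{R_j^2}4\leq\log\left(\frac{t_*}{\tau_j}\right)\int_{I_j}t|\dot X_t|^2dt\leq CL(3R_j)\int_{I_j}t|\dot X_t|^2dt.$$
The intervals $[3R_j,6R_j]$ with $j\in J$ cover $[12\rho,M)$. Summing over $j$ and using Lemma \ref{lem_conc},
$$\Lambda(M)\leq\Lambda(12\rho)+\frac{27}2\sum_{j\in J}\frac{R_j^2}{L(3R_j)}\leq C\rho^2.$$
In particular $M$ is finite. By \eqref{speed}, $|\dot X_t|$ is then integrable near $0$. So $T(x)$ exists, and $|T(x)|\leq M$.

We turn to part 2. If $L$ is bounded, we take $\nu=\gamma$, for which $T$ is the identity. Otherwise $\Lambda(b)\to\infty$ and $\Lambda(b)=o(b^2)$ as $b\to\infty$. So we can choose $b_n\to\infty$ such that the numbers $a_n=\sqrt{\theta(0)\Lambda(b_n)}$ satisfy
$$a_n\geq a_0,\qquad L(a_n)\geq5,\qquad b_n\geq40a_n,\qquad a_{n+1}>66b_n.$$
The functions $g_{a_n,b_n}$ have disjoint supports. Their sum $g$ is admissible, and satisfies \eqref{H} for each pair $(a_n,b_n)$. Take $\nu=\nu_{L,g}$. Proposition \ref{prop_corridor} gives sets of positive measure on which $|x|\leq C_1a_n$ and $|T(x)|\geq b_n/3$. As $L$ is non-decreasing, $\Lambda(3R)\leq9\Lambda(R)$ for all $R$. On these sets we therefore have
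$$\Lambda(|T(x)|)\geq\Lambda(b_n)/9=ca_n^2\geq c|x|^2.$$
By part 1, they escape to infinity as $n\to\infty$.
\end{proof}

Without a lower bound on the density, Theorem \ref{thm_abstract} is the correct substitute for the linear estimate.

\begin{thm}\label{thm_exceptional}
If $\nu$ is centered and $\sigma^2$-subgaussian, then for all $r\geq\sqrt d$ and $\lambda\geq1$,
$$\gamma\big(|x|\leq r,\ |T(x)|\geq42\sigma\lambda r\big)\leq\exp\left(-\tfrac12r^2e^{\lambda^2}\right).$$
Conversely, there are numerical constants $c,C$ such that for all $d\geq2$, $r\geq C\sqrt d$ and $\lambda\geq C$, some centered $\nu$ with LSI constant at most $C$ satisfies
$$\gamma\big(|x|\leq r,\ |T(x)|\geq c\lambda r\big)\geq\exp\left(-r^2e^{\lambda^2}\right).$$
\end{thm}

\begin{proof}
The upper bound follows from Theorem \ref{thm_abstract} with $\rho=6\sigma r$, which is allowed by \eqref{tail}. For the lower bound, take $L=1$ on $[0,1]$ and $L(s)=\min(\lambda^2/2,1+s^3)$ elsewhere, and let
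$$a=\frac r{2C_1},\qquad b=\frac{\lambda a}{\sqrt{2\theta(0)}}.$$
Then $\Lambda(b)\leq2+b^2/\lambda^2$. So when $r$ and $\lambda$ are large, Lemma \ref{lem_profile} and Proposition \ref{prop_corridor} apply with $g=g_{a,b}$. In the plane, we get $|x|\leq r/2$ and $|T(x)|\geq c\lambda r$ with probability at least
$$\exp\left(-2b^2e^{\lambda^2/2}\right)\geq\exp\left(-\tfrac12r^2e^{\lambda^2}\right).$$
The other $d-2$ coordinates have norm at most $r/2$ with probability at least $1/2$, and the claim follows.
\end{proof}

We finish with the sources of polynomial decay considered in \cite{Fa}. Write $T_\mu$ and $T_\nu$ for the heat flow maps onto $\mu$ and $\nu$. The heat flow transport from $\mu$ onto $\nu$ is $S=T_\nu\circ T_\mu^{-1}$, which runs the flow of $\mu$ forward and then that of $\nu$ backward.

\begin{cor}\label{cor_polynomial}
Let $\mu=V^{-d}$ be a probability density with a finite first moment, such that $|\nabla\log V(y)|\leq A(1+|y|)^{-1}$. Then $T_\mu$ is a homeomorphism of $\R^d$, and the following statements hold.
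\begin{enumerate}
\item For the targets of Theorem \ref{thm_unbounded}, $S$ is not essentially bounded on some ball.
\item For $L$ and $\nu$ as in part 1 of Theorem \ref{thm_growth}, $\Lambda(|S(y)|)\leq C\log(2+|y|)$ for all $y$, where $C$ depends on $\mu$, $d$, $\sigma$ and $c_0$.
\item For the targets of part 2 of Theorem \ref{thm_growth}, $\limsup_{|y|\to\infty}\Lambda(|S(y)|)/\log|y|>0$.
\end{enumerate}
\end{cor}

The pairs $(\mu,\nu)$ in the first statement satisfy the assumptions of Theorems 4.1, 4.2 and 4.4 of \cite{Fa}, which deal with subgaussian, exponentially concentrated and polynomially decaying targets. So none of these three theorems extends to the heat flow transport when $d\geq2$. The bound $C\sqrt{\log(2+|y|)}$ of the first one holds for all centered subgaussian targets satisfying \eqref{lower} if and only if $L$ is bounded.

\begin{proof}
It is enough to show that $T_\mu$ is a homeomorphism and that
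\begin{equation}\label{twosided}
c(1+|x|^2)\leq\log(2+|T_\mu(x)|)\leq C(1+|x|^2).
\end{equation}
In this proof $E_t$, $\pi_{t,y}$ and $X_t$ refer to $\mu$, and constants may depend on $\mu$. Integrating by parts, $\nabla E_t(y)=-\int\nabla\log\mu\,d\pi_{t,y}$. Since $|\nabla\log\mu|\leq Ad$, the vector field in \eqref{ode} is bounded by $Adt$. Its Jacobian is $-t^{-1}$ times the covariance of $\nabla\log\mu(z)$ and $z$ under $\pi_{t,y}$. For $t\leq1$, the bound $|\log\mu(z)-\log\mu(y)|\leq Ad|z-y|$ gives $\int|z-y|^2d\pi_{t,y}\leq Ct^2$, so this Jacobian is bounded. The flow from time $1$ to time $0$ is therefore a homeomorphism that moves points by at most $Ad$. By Proposition \ref{prop_def}, $T_\mu$ is everywhere defined, continuous and injective.

We have $V(y)\leq V(0)(1+|y|)^A$, so Lemma \ref{key} and \eqref{speed} give
$$|x|^2\leq2E_1(X_1(x))\leq C\log(2+|X_1(x)|)\leq C\log(2+|T_\mu(x)|).$$
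This is the lower bound in \eqref{twosided}. It shows that $T_\mu$ is proper. Its range is then closed and has full $\mu$-measure, so $T_\mu$ is a homeomorphism of $\R^d$. Finally, by Markov's inequality, Lemma \ref{lem_conc} applies with $r=1+|x|$ and $\rho=e^{9r^2}\int|y|d\mu$. Together with $|\dot X_t|\leq Adt$, it yields $|T_\mu(x)|\leq4\rho+Ad\rho^2$, which gives the upper bound.
\end{proof}

\end{document}
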